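\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\xth}{x_{\text{threshold}}}
\newcommand{\xmax}[1]{x_{{#1}_{\text{max}}}}

\title{\LARGE \bf A Short Proof of the Leader's Optimal Strategy\\ in a Sequential Contest with Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the two-player Stackelberg contest of Pannunzio, Shaffer, Shaver, and Sundaram, in which greater effort brings a greater risk of a costly failure. All parameters are known, failures are independent, the failure probabilities are power functions with a common exponent, and an indifferent follower folds. Their main theorem gives the leader's optimal effort in closed form. We give a short, self-contained proof of the whole theorem. First, a change of variable reduces the leader's problem to comparing one parabola with one number. Next, a one-line bound settles this comparison for high failure costs, and a completed square settles it for low failure costs. Finally, we read off both players' utilities. The proof uses no derivatives and no quadratic formula, and it also identifies every tie between the leader's optimal efforts.
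\end{abstract}

\section{Introduction}\label{sec:intro}
In a \textit{sequential contest}, competitors take turns committing effort toward a prize, so an early move shapes the choices that follow it~\cite{konrad}. With two players, the leader faces a basic decision: commit so much that the follower gives up, commit less and accept a challenge, or stay out.

One line of research on contests concerns their design, for example how to divide the prize money~\cite{moldovanu} or what to disclose about earlier efforts~\cite{hinnosaar}. Another takes the rules as given and asks how to play. It covers precommitment~\cite{dixit87}, Stackelberg rent-seeking~\cite{linster}, and sequential all-pay auctions with noisy outputs~\cite{segev}. Jost and Kr\"akel~\cite{jost} show that the first mover in a tournament may choose a preemptively high effort. The underlying comparison between deterring and accommodating a rival is classical in the theory of entry~\cite{dixit79}.

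The risk of failure has also been treated as part of a contestant's choice. In the work of Spadoni and Potters~\cite{spadoni}, taking more risk allows a higher performance but makes failure more likely. Abraham~\cite{abraham} studies a simultaneous game with a failure penalty in which each player selects a failure probability directly. Pannunzio, Shaffer, Shaver, and Sundaram~\cite{psss} formulate a sequential contest with heterogeneous abilities and failure costs, and determine the leader's optimal effort~\cite[Theorem~2]{psss}. Theirs is the only earlier proof of this result that we know. It uses three lemmas, an inequality proved in an appendix, and a final argument with three cases. It optimizes by differentiation, equates two optimal values to obtain a quadratic in the ability ratio, and then locates the relevant root by sign tests at three points.

In this paper, we compare the deterring effort with all smaller efforts at once. The difference in utility is a square plus a term whose sign depends only on the parameters, so there is no root to find or select. The model, the normalization, the follower's response, and the formulas for the optimal efforts and utilities are due to~\cite{psss}. Measuring an action by a failure probability, as we do, appears in~\cite{abraham}. Our contributions are as follows:
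\begin{enumerate}
\item We give a short algebraic proof of~\cite[Theorem~2]{psss} under its original assumptions, without relying on any result of that paper. Zero failure costs and efforts beyond a player's maximum are included.
\item The same argument yields a shorter expression for the ability ratio at which the leader stops deterring, and it determines when the optimal effort is unique.
\end{enumerate}
Section~\ref{sec:model} recalls the game. Section~\ref{sec:strategies} states and proves the optimal strategies, Section~\ref{sec:utilities} derives the resulting utilities, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:model}
We use the model of~\cite{psss}. Player~2, the leader, attempts an effort $x_2\ge0$. If this attempt fails, Player~1, the follower, wins at no risk. Otherwise Player~1 observes $x_2$ and attempts an effort $x_1\ge0$. Player~1 wins if this attempt succeeds and $x_1\ge x_2$, and Player~2 wins in all remaining cases. The winner receives $W_1$ and the loser $W_2$, where $W_1>W_2\ge0$. A player $i$ who fails also pays $c_i\ge0$. Choosing zero effort is called \textit{folding}. Both players know all the parameters and maximize expected utility.

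We normalize utilities by subtracting $W_2$ and dividing by $W_1-W_2$. Winning is then worth $1$, losing is worth $0$, and failure costs $\bar c_i\triangleq c_i/(W_1-W_2)$.

\subsection{Failure Function}
Attempts fail independently. When player $i$ attempts effort $x$, the probability of failure is
\begin{equation*}
f_i(x)=\min\left\{\left(x/\xmax{i}\right)^r,\,1\right\},
\end{equation*}
where $\xmax{i}>0$ is that player's maximum effort and the exponent $r\ge1$ is common to both players. We write
\begin{equation*}
\alpha\triangleq\left(\frac{\xmax{1}}{\xmax{2}}\right)^r>0,
\qquad
t\triangleq\frac{1}{1+\bar c_1}\in(0,1],
\end{equation*}
and we read $1/\bar c_2$ as $+\infty$ when $\bar c_2=0$.

\section{Optimal Strategies for each Player}\label{sec:strategies}
We solve the game backward, beginning with the follower.

\subsection{Player 1 Analysis}
The follower's response is~\cite[Theorem~1]{psss}. We include its proof for completeness.

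\begin{theorem}\label{thm:follower}
Let $\xth\triangleq\xmax{1}\sqrt[r]{t}$. After a successful effort $x_2$, it is optimal for Player~1 to choose $x_1=x_2$ if $x_2<\xth$, and to fold otherwise.
\end{theorem}
\begin{proof}
An effort $x<x_2$ earns $-\bar c_1f_1(x)$, which is largest at $x=0$, where it equals $0$. An effort $x\ge x_2$ earns $1-(1+\bar c_1)f_1(x)$, which is largest at $x=x_2$. The latter maximum is positive exactly when $f_1(x_2)<t$, that is, when $x_2<\xth$.
\end{proof}

As in~\cite{psss}, Player~1 follows this rule throughout, and in particular folds when indifferent.

\subsection{Player 2 Analysis}
Let $\varphi$ be the probability that Player~2 wins after successfully investing $x_2$. By Theorem~\ref{thm:follower}, $\varphi=f_1(x_2)$ if $x_2<\xth$, and $\varphi=1$ otherwise. The leader's normalized expected utility is therefore
\begin{equation}\label{eq:u2}
\bar u_2(x_2)=(1-f_2(x_2))\,\varphi-\bar c_2f_2(x_2).
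\end{equation}
The following is the main theorem of~\cite{psss}, with a statement about uniqueness added.

\begin{theorem}\label{thm:leader}
In the game of Section~\ref{sec:model}, with Player~1 responding as in Theorem~\ref{thm:follower}, the following effort maximizes $\bar u_2$ over all $x_2\ge0$.

\noindent If $\bar c_1\bar c_2\ge1$:
\begin{equation*}
x_2^*=\begin{cases}
\xth, & \alpha<\frac{1+\bar c_1}{1+\bar c_2},\\
0, & \frac{1+\bar c_1}{1+\bar c_2}\le\alpha.
\end{cases}
\end{equation*}
If $\bar c_1\bar c_2<1$:
\begin{equation*}
x_2^*=\begin{cases}
\xth, & \alpha<\alpha^*,\\
\hat x\triangleq\xmax{2}\sqrt[r]{\frac12(1-\bar c_2\alpha)}, & \alpha^*\le\alpha<\frac{1}{\bar c_2},\\
0, & \frac{1}{\bar c_2}\le\alpha,
\end{cases}
\end{equation*}
where
\begin{equation}\label{eq:alphastar}
\alpha^*=\frac{2+\bar c_2+2\sqrt{\frac{\bar c_1(1+\bar c_2)}{1+\bar c_1}}}{4\frac{1+\bar c_2}{1+\bar c_1}+\bar c_2^2}.
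\end{equation}
No other effort is optimal, except that $\xth$ remains optimal when $\alpha$ is the right endpoint of the first range in either case.
\end{theorem}

{\bf Key insights:} The leader deters a weak follower and folds against a strong one, with an intermediate range of $\alpha$ only when $\bar c_1\bar c_2<1$. The proof shows that this choice is governed by two numbers,
\begin{equation*}
m\triangleq\frac12\left(\frac1\alpha-\bar c_2\right),
\qquad
s\triangleq\sqrt{(1+\bar c_2)(1-t)}.
\end{equation*}
The two cases of the theorem are $s\ge1$ and $s<1$, because
\begin{equation*}
s^2-1=\frac{\bar c_1\bar c_2-1}{1+\bar c_1}.
\end{equation*}
When $s<1$, the numerator of~\eqref{eq:alphastar} is $2+\bar c_2+2s$ and its denominator is $(2+\bar c_2)^2-4s^2$. Hence
\begin{equation}\label{eq:short}
\alpha^*=\frac{1}{\bar c_2+2(1-s)},
\end{equation}
and the condition $\alpha<\alpha^*$ says simply that $m>1-s$.

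\subsection*{Building the Proof of Theorem~\ref{thm:leader}}
We measure the leader's effort by $q\triangleq(x_2/\xmax{1})^r$, which ranges over $[0,\infty)$. The efforts $0$ and $\xth$ correspond to $q=0$ and $q=t$. When $m>0$, that is, when $\alpha<1/\bar c_2$, the effort $\hat x$ corresponds to $q=m$.

\begin{lemma}\label{lem:reduce}
The optimal efforts correspond exactly to the maximizers on $[0,t]$ of
\begin{equation*}
V(q)\triangleq\begin{cases}
P(q)\triangleq q(2m-q), & q<t,\\
D\triangleq 2m-1+s^2, & q=t.
\end{cases}
\end{equation*}
\end{lemma}
\begin{proof}
We have $f_2(x_2)=\min\{\alpha q,1\}$, while $\varphi=q$ for $q<t$ and $\varphi=1$ for $q\ge t$. By~\eqref{eq:u2},
\begin{equation}\label{eq:product}
\bar u_2+\bar c_2=\max\{(1-\alpha q)(\varphi+\bar c_2),\,0\}.
\end{equation}
The product in~\eqref{eq:product} is positive for small $q>0$, so it has the same maximizers as $\bar u_2$. It is strictly decreasing for $q\ge t$, and on $[0,t]$ it expands to $\bar c_2+\alpha V(q)$.
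\end{proof}

\subsection{Theorem 2 Proof}
\begin{proof}
We maximize $V$, regarding $P$ as a polynomial defined for all $q$.

\noindent\textbf{Case 1:} $\bar c_1\bar c_2\ge1$, so $s\ge1$. Then $2m\le D$, and for $0<q<t$,
\begin{equation*}
P(q)<qD\le\max\{0,D\}.
\end{equation*}
Only $q=0$ and $q=t$ can therefore be optimal. Their values are $0$ and $D=\frac1\alpha-\frac{1+\bar c_2}{1+\bar c_1}$, and the sign of $D$ gives the claim.

\noindent\textbf{Case 2:} $\bar c_1\bar c_2<1$, so $q_0\triangleq1-s>0$. Since $D=2m-2q_0+q_0^2$, for every $q$ we have
\begin{equation}\label{eq:key}
\boxed{\,D-P(q)=(q-q_0)^2+2(1-q)(m-q_0).\,}
\end{equation}

If $\alpha<\alpha^*$, then $m>q_0$ by~\eqref{eq:short}. The right side of~\eqref{eq:key} is positive for all $q<t\le1$, so $t$ is the unique maximizer.

If $\alpha\ge\alpha^*$, then $m\le q_0$. The parabola $P$ has the unique maximizer $\hat q\triangleq\max\{m,0\}\le q_0$ on $[0,\infty)$. Taking $q=q_0$ in~\eqref{eq:key} gives
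\begin{equation*}
D\le P(q_0)\le P(\hat q),
\end{equation*}
with equality throughout exactly when $m=q_0$, that is, when $\alpha=\alpha^*$. It remains to check that the value $P(\hat q)$ is attained by $V$. If $s>0$, then $s>s^2\ge1-t$, so $\hat q\le q_0<t$. If $s=0$, then $q_0=t=1$ and $D=P(1)$, so $V=P$ on all of $[0,t]$. In both cases $V(\hat q)=P(\hat q)$. Thus $\hat q$ is optimal, and the only other possible maximizer is $t$, which is optimal exactly when $\alpha=\alpha^*$. Finally, $\hat q$ corresponds to $\hat x$ if $\alpha<1/\bar c_2$, and to $0$ otherwise.
\end{proof}

{\bf Key insights:} Identity~\eqref{eq:key} is a form of the arithmetic--geometric mean inequality. With $w=1-q>0$, the condition $D>P(q)$ reads $w+s^2/w>2(1-m)$. For $s>0$, the left side has minimum $2s$ at $w=s$. This explains the square root in $\alpha^*$. It also explains the split at $\bar c_1\bar c_2=1$, since the minimizing point corresponds to a positive effort only when $s<1$.

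\section{Optimal Utilities for Each Player}\label{sec:utilities}
Let $\bar u_1$ and $\bar u_2$ be the normalized expected utilities before either player moves. The next result recovers~\cite[Corollary~1]{psss}.

\begin{corollary}\label{cor:utilities}
Suppose the players use the strategies of Theorems~\ref{thm:follower} and~\ref{thm:leader}. If $x_2^*=\xth$, then
\begin{equation*}
\bar u_1=\frac{\alpha}{1+\bar c_1},\qquad
\bar u_2=1-\alpha\,\frac{1+\bar c_2}{1+\bar c_1}.
\end{equation*}
If $x_2^*=\hat x$, then
\begin{equation*}
\bar u_1=1-\frac{(1+\bar c_1)(1-\bar c_2^2\alpha^2)}{4\alpha},\quad
\bar u_2=\frac{(1-\bar c_2\alpha)^2}{4\alpha}.
\end{equation*}
If $x_2^*=0$, then $\bar u_1=1$ and $\bar u_2=0$.
\end{corollary}
\begin{proof}
At an optimum $q\in[0,t]$, the product in~\eqref{eq:product} is positive. Hence $f_2(x_2^*)=\alpha q$ and $\bar u_2=\alpha V(q)$. Player~1 earns $1$ if the leader fails. Otherwise Player~1 earns $1-(1+\bar c_1)q$ in expectation, which is $0$ at $q=t$. Thus
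\begin{equation*}
\bar u_1=1-(1-\alpha q)(1+\bar c_1)q.
\end{equation*}
Substituting $q=t$, $q=m$, and $q=0$ gives the three cases.
\end{proof}

\subsection{Numerical Example}
Take $\bar c_1=1/5$ and $\bar c_2=1/2$. Then $t=5/6$ and $s=q_0=1/2$, so~\eqref{eq:short} gives $\alpha^*=2/3$. The leader deters for $\alpha<2/3$, accepts a challenge for $2/3\le\alpha<2$, and folds for $\alpha\ge2$. At $\alpha=2/3$, identity~\eqref{eq:key} becomes $D-P(q)=(q-1/2)^2$. The two optimal choices are $q=1/2$ and $q=5/6$, and each gives the leader $\bar u_2=1/6$.

\section{Conclusion}\label{sec:conclusion}
We gave a short proof of the leader's optimal strategy in the contest of~\cite{psss}. After one change of variable, the theorem follows from the bound $P(q)<qD$ when $\bar c_1\bar c_2\ge1$, and from identity~\eqref{eq:key} when $\bar c_1\bar c_2<1$. The argument depends on the common exponent, which makes the two failure probabilities proportional until one of them reaches $1$. With different exponents the leader's utility is no longer quadratic in $q$, and it would be interesting to find a substitute for~\eqref{eq:key} in that setting.

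\end{document}
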